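# Lifting hyperbolic means: degree versus auxiliary variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hyperbolic mean is a function $p^{1/m}$, where $p$ is a hyperbolic polynomial of degree $m$. We show that its hypograph is always a projection of a hyperbolicity cone of degree $O(m^2)$, with $m+O(\log m)$ auxiliary variables. For $(\det(\cdot))^{1/m}$ on the real symmetric matrices we find the least degree of such a cone with at most $k$ auxiliary variables, asymptotically as $m\to\infty$ and $k/m\to\infty$. This degree is asymptotic to $m^3/(9k)$ when $k=o(m^2)$, and to an explicit multiple of $m$ when $k\sim\kappa m^2$. The multiple reaches its minimum, $2$, at $\kappa=1/4$. Hermitian linear matrix inequalities attain these values. In particular, every semidefinite or hyperbolic model of size $O(m)$ needs $\Omega(m^2)$ auxiliary variables, the number used by Nesterov and Nemirovskii up to a constant factor.

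## 1. Introduction

**1. Hyperbolic polynomials.** Let $q$ be a homogeneous polynomial of degree $D$ on a finite-dimensional real vector space $V$. It is *hyperbolic* with respect to $d$ if $q(d)>0$ and, for every $v\in V$,
$$q(v+sd)=q(d)\prod_{i=1}^D\bigl(s+\lambda_i(v)\bigr)$$
with real *eigenvalues* $\lambda_i(v)$. The *rank* of $v$ is the number of its nonzero eigenvalues. The *hyperbolicity cone* $C(q)$ consists of the vectors whose eigenvalues are all positive, and we write $L(q)$ for its closure. A positive constant counts as hyperbolic, with cone $V$.

We use the following classical facts [1, 11, 13].

- The cone $C(q)$ is convex, and is the component of $\{q\ne0\}$ containing $d$.
- The polynomial $q$ is hyperbolic with respect to every point of $C(q)$. Hence $q(v+iv')\neq0$ for $v\in V$ and $v'\in C(q)$.
- For $D\ge1$ the derivative $\partial_dq$ is hyperbolic with respect to $d$, and its cone contains $C(q)$.
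- The eigenvalues of $u+\epsilon v$ can be labelled so that they are analytic in the real variable $\epsilon$.

**2. Hyperbolic means and their lifts.** Let $p$ be hyperbolic of degree $m$ on a space $E$. The hypograph of its mean is the convex cone
$$H(p)=\{(x,t): x\in C(p),\ 0<t<p(x)^{1/m}\}.$$
We write $H_m$ for this cone when $p$ is the determinant on the space $S^m$ of real symmetric $m\times m$ matrices.

Lewis and Sendov [14] construct a self-concordant barrier for $H(p)$. They contrast it with the semidefinite model of Nesterov and Nemirovskii [16], which needs $O(m^2)$ new variables to describe $H_m$ and does not extend to general $p$. We ask whether these two drawbacks are inherent in the use of new variables.

A *lift* of $H(p)$ is a hyperbolic polynomial $q$ on a space $V$, together with a linear map $\pi:V\to E\times\mathbb R$ such that $\pi C(q)=H(p)$. It has $k=\dim\ker\pi$ *auxiliary variables*. Its *degree* is $D=\deg q$, which is also the parameter of Güler's barrier $-\log q$ [12]. A homogeneous, strictly feasible, real or Hermitian linear matrix inequality of order $D$ is a special case. Let $D(m,k)$ be the least degree of a lift of $H_m$ with at most $k$ auxiliary variables.

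We prove that every hyperbolic mean has a lift with about $m$ auxiliary variables, and that
$$D(m,k)\sim m\left(1+\varphi\Bigl(\frac{4k}{m^2}\Bigr)\right)\qquad\text{as } m\to\infty,\ k/m\to\infty, \tag{1}$$
for the function $\varphi$ defined next.

**3. The trade-off function.** For $\sigma>0$, let
$$\varphi(\sigma)=\min\Bigl\{\sum_{r\ge1}r\nu_r:\ \nu_r\ge0,\ \sum_r\nu_r=1,\ \sum_r\nu_r^2\le\sigma\Bigr\}.$$
This function is nonincreasing, and equals $1$ for $\sigma\ge1$. For feasible $\nu$ and real $R$, the Cauchy–Schwarz inequality gives
$$\sum_r r\nu_r\ \ge\ R-\Bigl(\sigma\sum_r(R-r)_+^2\Bigr)^{1/2}. \tag{2}$$
Equality holds when $\nu_r$ is proportional to $(R-r)_+$ and $\sum\nu_r^2=\sigma$. As $R$ varies, these finitely supported sequences solve the problem for all $\sigma\le1$. With $\sigma_h=\frac{4h+2}{3h(h+1)}$ they give
$$\varphi(\sigma)=\frac{h+1}2-\sqrt{\frac{(h^2-1)(h\sigma-1)}{12}}\qquad(\sigma_h\le\sigma\le\sigma_{h-1},\ h\ge2).$$
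In particular $\varphi$ is continuous, $\varphi(\sigma)>1$ for $\sigma<1$, and $\varphi(\sigma_h)=(h+2)/3$. We also have
$$\frac4{9\sigma}\le\varphi(\sigma)\le\frac4{9\sigma}+1. \tag{3}$$
For the left inequality, use (2) with $R=4/(3\sigma)$ and $\sum_r(R-r)_+^2\le R^3/3$. For the right one, take $h=\lceil4/(3\sigma)\rceil$, so that $\sigma_h\le\sigma$.

**4. Earlier work.** Most lower bounds for lifts concern the size of the matrix inequality rather than the number of variables; see the survey [9]. For geometric means, Wang [20] and Blanco and Martínez-Antón [4] minimize the number of variables among systems of inequalities $y^2\le y'y''$, using Reznick's mediated sets [18]. We know of no earlier lower bound on the number of variables in an arbitrary semidefinite model of $H_m$ of a given size.

Symmetry is a familiar source of lower bounds, but it is usually assumed of the lift [10]. Here we show that triangular symmetry can be imposed at no cost. The argument is in the spirit of Borel's fixed point theorem and Benzécri's compactness theorem [3].

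## 2. Main result

We begin with four lemmas about a hyperbolic polynomial $q$ of degree $D$, with $L=L(q)$. The first three are essentially known (see [1], [15] and [5], respectively), and we prove them in the form we need.

**Lemma 1.** *Let $u\in V$ have rank $r$.*

(a) *The rank does not depend on the choice of $d\in C(q)$. The polynomial $s\mapsto q(v+su)$ has degree at most $r$, with equality for $v\in C(q)$.*

(b) *If $u\in L$, then $\operatorname{cl}(L+\mathbb Ru)$ is the closed cone of a hyperbolic polynomial $q_u$ of degree $D-r$. For each $z$ in this cone there is a constant $c$ such that $u+\epsilon z+c\epsilon^2d\in L$ for all small $\epsilon>0$.*

*Proof.* Put $\mu=D-r$. Let $\lambda_i(\epsilon)$ be the analytic eigenvalues of $u+\epsilon v$, with $\lambda_i(0)=0$ exactly for $i\le\mu$. Then
$$q\bigl(u+\epsilon(v+sd)\bigr)=c_0\,\epsilon^\mu\prod_{i\le\mu}\bigl(s+\lambda_i'(0)\bigr)+O(\epsilon^{\mu+1}),$$
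where $c_0\ne0$ does not depend on $v$. So $\mu$ is the order of vanishing of $q$ at $u$. Part (a) follows by homogeneity, on taking $d=v$ when $v\in C(q)$.

Now let $u\in L$, and let $q_u(v)$ be the coefficient of $\epsilon^\mu$ in $q(u+\epsilon v)$. It is hyperbolic, with eigenvalues $\lambda_i'(0)$ for $i\le\mu$. If $v\in L+\mathbb Ru$, then $u+\epsilon v\in L$ for small $\epsilon>0$, so these numbers are nonnegative. Conversely, if they are nonnegative, then every $\lambda_i(\epsilon)$ is at least $-c\epsilon^2$ for small $\epsilon>0$. Thus $u+\epsilon v+c\epsilon^2d\in L$, and $v\in\operatorname{cl}(L+\mathbb Ru)$. □

The vectors of rank zero form the space $L\cap(-L)$. By (a), $q$ descends to the quotient by any subspace of it.

**Lemma 2.** *Let $U$ be a subspace spanned by $L\cap U$. There is a hyperbolic polynomial $q_U$ on $U$, of degree at most $D$, which has closed cone $L\cap U$ and gives each vector of $U$ the same rank as $q$ does. An automorphism of $U$ preserving $L\cap U$ and all ranks multiplies $q_U$ by a constant.*

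*Proof.* Let $\mu$ be least such that $q'=\partial_d^\mu q$ does not vanish identically on $U$. By Rolle's theorem, differentiating a real-rooted polynomial that vanishes at $0$ preserves its numbers of positive and negative roots. Hence each $u\in U$ has the same numbers of positive and negative eigenvalues for $q'$ as for $q$. Choose $d'\in L\cap U$ with $q'(d')\neq0$. Then $d'\in C(q')$, and $q_U=q'|_U$ has the stated cone and ranks.

The roots of $s\mapsto q_U(u+sd')$ are real, and $s$ has multiplicity $\deg q_U-\operatorname{rank}(u+sd')$. So the cone and the ranks determine $q_U$ up to a constant factor. □

*Note 1.* Our lower bound will also cover models that have constant terms or are not strictly feasible. Suppose that $\{X\succ0:\det X\ge1\}$ is the closure of
$$\{X:\mathcal A(X,y)\in L(q)\text{ for some }y\in\mathbb R^k\},$$
with $\mathcal A$ affine. (Setting $t=1$ in a model of the hypograph gives such a description.) Multiply the constant term of $\mathcal A$ by $t$ and require $t\ge0$. By Lemma 2 the resulting cone is a closed hyperbolicity cone in its span. It gives a lift of $H_m$ with at most $k$ auxiliary variables and degree at most $D+1$.

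**Lemma 3.** *Let $v\in V$ and $u,f\in L$. If $F(x,s)=q(v+xu+sf)$ is not identically zero, then every edge of its Newton polygon is parallel to $(1,0)$, $(0,1)$, $(1,1)$ or $(1,-1)$.*

*Proof.* Since $F$ is the limit of $q(v+xu+sf+i\epsilon d)$ as $\epsilon\downarrow0$, Hurwitz's theorem shows that it has no zeros with $\operatorname{Im}x>0$ and $\operatorname{Im}s>0$. The sum of the terms on an edge is a limit of positive rescalings of $F$ and its variables, so it has no such zeros either.

This sum is a monomial times $R(x^as^b)$, where $(a,b)$ is a primitive vector along the edge and $R$ is a nonconstant polynomial with $R(0)\ne0$. If $|a|+|b|\ge3$, then $x^as^b$ takes every nonzero complex value on the region in question, a contradiction. □

Next let $\delta$ be an operator on $V$, diagonalizable over $\mathbb R$, with $\exp(s\delta)L=L$ for all real $s$. Write $P_\omega$ for its spectral projections, with $P_\omega=0$ if $\omega$ is not an eigenvalue. Let $\Omega(L)$ be the set of $\omega$ for which some nonzero linear functional $\xi$, nonnegative on $L$, satisfies $\xi\circ\delta=\omega\xi$.

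**Lemma 4.** (a) *The set $\Omega(L)$ has at most $D$ elements.*

(b) *If $\omega$ is not the midpoint of two distinct elements of $\Omega(L)$, then $P_\omega L\subset L$.*

(c) *Suppose that each $\exp(s\delta)$ multiplies $q$ by a constant. If $u,f\in L$ are eigenvectors of $\delta$ for different eigenvalues, then $\operatorname{rank}(u+f)=\operatorname{rank}u+\operatorname{rank}f$.*

*Proof.* We prove (a) and (b) by induction on $D$. The case $D=0$ is trivial. After factoring out $L\cap(-L)$, we may assume that $L$ is pointed.

Let $\omega_+$ and $\omega_-$ be the largest and smallest eigenvalues of $\delta$. The projections $P_{\omega_\pm}$ are limits of positive multiples of $\exp(s\delta)$, so they map $L$ into $L$. Composing them with a functional that is positive on $L\setminus\{0\}$ shows that $\omega_\pm\in\Omega(L)$. Choose a nonzero $u\in P_{\omega_+}L$. By Lemma 1 the invariant cone $T=\operatorname{cl}(L+\mathbb Ru)$ is defined by a hyperbolic polynomial of smaller degree. Moreover
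$$\Omega(L)\setminus\{\omega_+\}\subset\Omega(T)\subset\Omega(L),$$
which gives (a).

Part (b) is clear if $\omega_+=\omega_-$. Otherwise, replacing $\delta$ by $-\delta$ if necessary, we may assume that $\eta=\frac12(\omega_++\omega_-)-\omega$ is positive. Let $z\in P_\omega L$. By induction $z\in T$, so Lemma 1 gives
$$\epsilon^{-1}u+z+c\epsilon d\in L$$
for small $\epsilon>0$. Put $\epsilon=\exp(-s(\omega_+-\omega_-)/2)$ and apply $\exp(s\omega)\exp(-s\delta)$. The vector $z$ is fixed, and the other two terms become $O(\exp(-s\eta))$. Letting $s\to\infty$ gives $z\in L$.

For (c) we adapt the same-phase argument of [6]. Let
$$\Phi=\sum_n\Phi_n(v)\,x^ns^{R-n}$$
be the part of $q(v+xu+sf)$ of highest total degree in $(x,s)$, and let $n_0$ be the largest index with $\Phi_{n_0}\not\equiv0$. By Hurwitz's theorem, $\Phi\ne0$ when $\operatorname{Im}v\in C(q)$, $\operatorname{Im}x>0$ and $\operatorname{Im}s>0$. For such $v$ the polynomial $\sum_n\Phi_n(v)z^n$ therefore has only real roots. So each ratio $\Phi_n/\Phi_{n_0}$ is real on an open subset of the complexification of $V$, and hence is constant. But the nonzero $\Phi_n$ are eigenvectors, with distinct eigenvalues, for the action of $\delta$ on polynomials. Thus $\Phi$ has only one term.

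Fix $v\in C(q)$ with $\Phi_{n_0}(v)\ne0$. By Lemma 1, $R=\operatorname{rank}(u+f)$. The Newton polygon of $q(v+xu+sf)$ has no edge with outer normal $(1,1)$, so by Lemma 3 it has none with a strictly positive outer normal. Hence its vertex $(n_0,R-n_0)$ maximizes both coordinates. By Lemma 1 these maxima are $\operatorname{rank}u$ and $\operatorname{rank}f$. □

We now turn to the determinant. Put $W=S^m\times\mathbb R$ and $K=\operatorname{cl}H_m$. The group $B$ of lower triangular matrices with positive diagonal acts on $W$ by
$$\beta(X,t)=\bigl(\beta X\beta^T,(\det\beta)^{2/m}t\bigr),$$
and preserves $K$. Its Lie algebra $\mathfrak b$ has a basis of matrix units $E_{li}$, $l\ge i$. A *symmetry* of a lift *over* $\beta$ is a map $g\in GL(V)$ that preserves $L$, multiplies $q$ by a constant, and satisfies $\pi g=\beta\pi$. An *isomorphism over* $\beta$ between two lifts is defined in the same way.

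**Lemma 5.** *Every lift of $H_m$ can be replaced, without increasing its degree or its number of auxiliary variables, by a lift with the following properties.*

(a) *$L\cap\ker\pi=\{0\}$. In particular $L$ is pointed and $\pi L=K$.*

(b) *There is a representation of $\mathfrak b$ on $V$, whose exponentials are symmetries, for which $\pi$ is equivariant and each $E_{jj}$ acts diagonalizably over $\mathbb R$.*

*Proof.* If $0\neq u\in L\cap\ker\pi$, replace $q$ by $q_u$ on $V/\mathbb Ru$. The closure of the projected cone is unchanged, so this is again a lift. Repeating, we obtain (a). From now on $k$ and $D$ are fixed, $V=W\times\mathbb R^k$, and $\pi$ is the coordinate projection.

*Normalization.* Given $R$, call a lift $(q,d)$ of degree $D$ *normalized* if $q(d)=1$, $\|d\|\le R$, the unit ball about $d$ lies in $L$, and $\|v\|\le R\|\pi v\|$ on $L$. We claim that, for some $R$ depending only on $m$ and $k$, every lift satisfying (a) is isomorphic over the identity to a normalized one.

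The set $\Delta=\{v\in L:\|\pi v\|\le1\}$ is a convex body, and $\pi(\Delta-\Delta)$ does not depend on the lift. John's theorem gives a Euclidean norm whose unit ball $\mathcal E$ satisfies $\mathcal E\subset\Delta-\Delta\subset\sqrt{\dim V}\,\mathcal E$. As new auxiliary coordinates, take the orthogonal projection onto $\ker\pi$ for this norm, written in an orthonormal basis. Then $\Delta-\Delta$ lies between two balls whose radii depend only on $m$ and $k$. So $\Delta$ is uniformly bounded, and its width in every direction is uniformly bounded below. It therefore contains a ball of fixed radius, and rescaling this ball proves the claim.

*Compactness.* The normalized lifts form a semialgebraic set $\mathcal N$. It is bounded, since $|\lambda_i(v)|\le\|v\|$ and so $|q(v)|\le\|v\|^D$. It is also closed. Indeed, suppose $(q_n,d_n)\to(q,d)$. By continuity of roots, $q$ is hyperbolic, limits of points of $L(q_n)$ lie in $L(q)$, and each point of $C(q)$ eventually lies in $C(q_n)$. All the defining conditions pass to the limit. This includes $\pi L=K$, because the preimages of a given point of $K$ are uniformly bounded.

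An isomorphism $g$ over $\beta$ between normalized lifts satisfies $\|g\|\le R(R+1)\|\beta\|$, as we see by applying it to $d\pm v$ with $\|v\|\le1$. Its inverse satisfies a similar bound. Consequently:

($*$) Isomorphisms over a fixed $\beta$, between two convergent sequences in $\mathcal N$, have a subsequence converging to an isomorphism between the limits.

*Creating symmetries.* List the one-parameter subgroups $I+sE_{li}$ in order of decreasing $l-i>0$, followed by the subgroups $\exp(sE_{jj})$. Together they generate $B$, and each normalizes the group generated by its predecessors. Let $\tau(s)$ be one of them. Suppose that the lift $q$ already has symmetries over the whole group $B'$ generated by the predecessors of $\tau$.

Since $(q,\tau(s)\pi)$ is also a lift satisfying (a), there is an isomorphism $g_s$ over $\tau(s)$ from $q$ to some $(q_s,d_s)\in\mathcal N$. By definable choice [8], we can take these data to be semialgebraic in $s$, or in $\exp s$ for a diagonal subgroup. A bounded semialgebraic curve has a limit, so $(q_s,d_s)$ converges in $\mathcal N$ as $s\to\infty$.

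For fixed $c$, the map $g_{s+c}g_s^{-1}$ is an isomorphism from $q_s$ to $q_{s+c}$ over $\tau(c)$. For $\beta\in B'$, let $h_s$ be a symmetry of $q$ over $\tau(s)^{-1}\beta\tau(s)$. Then $g_sh_sg_s^{-1}$ is a symmetry of $q_s$ over $\beta$. By ($*$), the limit has symmetries over $B'$ and over every $\tau(c)$. Going through the list, we obtain a normalized lift with symmetries over all of $B$.

*The representation.* The symmetries form a closed subgroup of $GL(V)$ that maps onto $B$ with compact kernel. So its Lie algebra $\mathfrak h$ maps onto $\mathfrak b$, and the kernel $\mathfrak k$ of this map contains no nonzero nilpotent operator.

Take an element of $\mathfrak h$ over $E_{jj}$, and let $A_j$ act as $\operatorname{Re}\lambda$ on its generalized $\lambda$-eigenspace, for each $\lambda$. Then $A_j$ is diagonalizable over $\mathbb R$ and still lies over $E_{jj}$. In coordinates adapted to these eigenspaces, all monomials of $q$ have the same sum of eigenvalues, and hence the same sum of real parts. So $\exp(sA_j)$ multiplies $q$ by a constant, and it preserves $C(q)$ by continuity in $s$. Thus $A_j\in\mathfrak h$.

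An eigenvector of $\operatorname{ad}A_j$ with nonzero eigenvalue is nilpotent, so $\operatorname{ad}A_j$ vanishes on $\mathfrak k$. As $[A_j,A_i]\in\mathfrak k$, we get $(\operatorname{ad}A_j)^2A_i=0$, and diagonalizability gives $[A_j,A_i]=0$. The map $\mathfrak h\to\mathfrak b$ is therefore bijective on each nonzero joint eigenspace of the operators $\operatorname{ad}A_j$. For $l>i$, let $N_{li}$ be the unique preimage of $E_{li}$ in the corresponding eigenspace. By uniqueness, the $A_j$ and $N_{li}$ satisfy the commutation relations of the matrix units. □

We can now prove the lower bound.

**Theorem 1.** *Let $m\ge2$. Every lift of $H_m$ with $k$ auxiliary variables and degree $D$ satisfies $k\ge m-2$ and*
$$D\ \ge\ m\,\varphi\Bigl(\frac{4(k+2m)}{m^2}\Bigr)+m-2\ \ge\ \frac{m^3}{9(k+2m)}+m-2 .$$

*Proof.* The second inequality is (3). For the rest, we may assume the conclusions of Lemma 5.

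**Step 0.** Decompose $V$ into joint eigenspaces $V_w$ of $A_1/2,\dots,A_m/2$, and call the vectors $w\in\mathbb R^m$ that occur *weights*. In $W$, the entry $X_{ij}$ has weight $(e_i+e_j)/2$, and $t$ has weight $\bar e=(1/m,\dots,1/m)$. The operator $N_{li}$ shifts weights by $(e_l-e_i)/2$.

Let $\Omega$ be the set of weights of the nonzero weight functionals that are nonnegative on $L$. We apply parts (a) and (b) of Lemma 4 to a generic linear combination of the $A_j$. This separates the weights and creates no new midpoint relations among them.

Call $e_1,\dots,e_m$ the *vertices*. We claim that
$$\text{every weight other than a vertex is the midpoint of two distinct points of }\Omega. \tag{4}$$
If $w$ violates (4), then $P_wL\subset L$. The only weight vectors in $K$ are multiples of the points $(E_{jj},0)$, so $\pi P_wL=\{0\}$. Lemma 5(a) then gives $P_wL=\{0\}$, which is impossible because $L$ spans $V$.

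By (4), all weights lie in the simplex spanned by the vertices. In particular $e_1$ is not a midpoint. So Lemma 4(b) provides $f\in L\cap V_{e_1}$ with $\pi f=(E_{11},0)$.

**Step 1.** We split off a copy of $S^m$ from $V$. For $u\in\mathbb R^m$ put $N_u=\sum_{l>1}u_lN_{l1}$. Since weights are nonnegative, $N_u^3f=0$. Define a linear map $\iota:S^m\to V$ by
$$\iota(uu^T)=u_1^2f+u_1N_uf+\tfrac12N_u^2f .$$
For $u_1\ne0$ this vector equals $u_1^2\exp(N_u/u_1)f$, so it lies in $L$ and projects to $(uu^T,0)$. Hence $\pi\iota X=(X,0)$, and $\iota$ maps positive semidefinite matrices into $L$.

The range of $\iota$ is spanned by $f$, the $N_{l1}f$ and the $N_{l1}N_{j1}f$. It is $\mathfrak b$-invariant. Indeed, for $i>1$ we have $N_{li}f=0$ by nonnegativity of the weights, and $[N_{li},N_{j1}]$ is $N_{l1}$ or $0$.

Identifying $S^m$ with this range, we obtain an invariant decomposition
$$V=S^m\oplus Y,\qquad Y=\pi^{-1}(\{0\}\times\mathbb R),\qquad\dim Y=k+1 .$$
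Here $\mathfrak b$ acts on $S^m$ in the usual way, and $L$ contains the positive semidefinite cone of $S^m$.

**Step 2.** We bound the degree in terms of ranks. From now on the rank of a matrix means its rank with respect to $q$. Let $r_j$ be the rank of $E_{jj}$. It is positive because $L$ is pointed. If the first nonzero coordinate of $u$ has index $j$, then $uu^T$ is in the $B$-orbit of $E_{jj}$, so it has rank $r_j$. Rank cannot increase in a limit, so
$$r_1\ge r_2\ge\dots\ge r_m\ge1 .$$
By Lemma 4(c), applied with $\delta=A_j$ for successive $j$, rank is additive on sums of distinct $E_{jj}$. In particular $I$ has rank $\sum_jr_j$.

Let $\Omega'$ be the set of points of $\Omega$ that are not vertices. A nonnegative functional with weight in $\Omega'$ vanishes at $I$, and hence on $S^m$. So each point of $\Omega'$ is a weight of $Y$. Such a functional is also nonnegative on
$$\operatorname{cl}(L+\mathbb RI)=\operatorname{cl}\bigl(L+\operatorname{span}\{E_{11},\dots,E_{mm}\}\bigr).$$
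This cone is invariant under each $\exp(sA_j)$, and by Lemma 1 it is defined by a polynomial of degree $D-\sum_jr_j$. Lemma 4(a) gives $|\Omega'|\le D-\sum_jr_j$.

We now count as in [20, Theorem 6]. From each point of $\Omega'\cup\{\bar e\}$, draw arcs to two points of $\Omega$ supplied by (4). Let $M$ be the set of non-vertices reachable from $\bar e$, including $\bar e$ itself. No point of $M$ is extreme in the convex hull of the reachable points. So $\bar e$ is a convex combination of reachable vertices, and all $m$ vertices are reachable. Every reachable point other than $\bar e$ receives an arc, so $2|M|\ge|M|-1+m$.

Thus $|M|\ge m-1$. Since $M$ consists of weights of $Y$, we get $k\ge m-2$. Since $M\setminus\{\bar e\}\subset\Omega'$, we get
$$D\ge\sum_jr_j+m-2 . \tag{5}$$

**Step 3.** We show that equal ranks limit the stabilizer of the auxiliary variables. Fix a point $(I,y)\in L$ that projects to $(I,1)$. Let $[a,b]$ be a maximal interval of indices on which $r_j$ has a constant value $r$. For $c\in\operatorname{span}\{e_a,\dots,e_{l-1}\}$ put $N_{l,c}=\sum_ic_iN_{li}$. We claim that, for $a\le l<b$ and such $c$,
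$$N_{l,c}\,y=N_{b,c}\,y=0\quad\Longrightarrow\quad c=0. \tag{6}$$

Suppose instead that $\|c\|=1$. Using the orthonormal vectors $c,e_l,e_b$, identify $S^3$ with the matrices supported on their span. Put
$$v_0=(I-cc^T-E_{ll}-E_{bb},\ y),\qquad U=\mathbb Rv_0\oplus S^3 .$$
By Step 1, $v_0+Z\in L$ whenever $Z\succeq I_3$. So $L\cap U$ spans $U$, Lemma 2 applies, and $v_0+2I_3\in C(q_U)$. Define
$$Q(Z)=q_U(v_0+Z),\qquad G(x,s_1,s_2)=Q\bigl(\operatorname{diag}(x,s_1,s_2)\bigr).$$

The operators $N_{l,c}$ and $N_{b,c}$ annihilate $v_0$ and preserve $S^3$. Their exponentials multiply $q_U$ by constants, and these constants equal $1$ because the exponentials are unipotent. So $Q$ is invariant under symmetric Gaussian elimination with the first entry as pivot. In particular, for $x\ne0$,
$$Q\begin{pmatrix}x&z&0\\ z&0&0\\0&0&s_2\end{pmatrix}=G(x,-z^2/x,s_2).$$
The left side is a polynomial, and distinct monomials of $G$ give distinct monomials on the right. Hence each monomial $x^js_1^{n_1}s_2^{n_2}$ of $G$ has $n_1\le j$. In the same way, $n_2\le j$.

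Now put $F(x,s)=G(x,s,s)$. Its monomials $x^js^n$ satisfy $n\le2j$. They also satisfy $j\le r$, because $cc^T$ has rank $r$. The degree of $F$ in $s$ is exactly $2r$, because $E_{ll}+E_{bb}$ has rank $2r$. So $(r,2r)$ is a vertex of the Newton polygon of $F$. If some monomial had $j<r$, an edge at this vertex would have finite slope at least $2$, contradicting Lemma 3. Therefore
$$F(x,s)=x^rF_0(s),\qquad F_0(2)\ne0 .$$

It follows that $q_U$ does not vanish at $v_0+\operatorname{diag}(x,2,2)$ for any $x>0$. By connectedness, all these points lie in $C(q_U)\subset L$. But they project to points $(X,1)$ with $\det X=4x$, and these are outside $K$ for $x<1/4$. This proves (6).

**Step 4.** We count dimensions. Let $Y_l$ be the sum of the weight spaces of $Y$ with $w_l\ge1/2$. A weight has at most two such coordinates, so
$$\sum_{l=1}^m\dim Y_l\le2(k+1). \tag{7}$$
Since weights are nonnegative, $N_{li}$ maps $Y$ into $Y_l$. For $a\le l<b$ define
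$$Z_l=\{c\in\operatorname{span}\{e_a,\dots,e_{l-1}\}:N_{l,c}\,y=0\}.$$
Then $\dim Y_l\ge l-a-\dim Z_l$.

The spaces $Z_l$ are linearly independent. To see this, note that for $c\in Z_l$,
$$N_{b,c}\,y=[N_{bl},N_{l,c}]\,y=-N_{l,c}N_{bl}\,y\in Y_b\cap Y_l\subset V_{(e_l+e_b)/2}.$$
These weights are different for different $l$. So if $\sum_lc^{(l)}=0$ with $c^{(l)}\in Z_l$, then $N_{b,c^{(l)}}y=0$ for every $l$, and (6) gives $c^{(l)}=0$.

Writing $n=b-a+1$, we conclude that $\sum_l\dim Z_l\le n-1$, and so
$$\sum_{l=a}^b\dim Y_l\ \ge\ \frac{(n-1)(n-2)}2-(n-1)\ \ge\ \frac{n^2-5n}2 .$$
Let $n_r$ be the number of indices $j$ with $r_j=r$. Summing over the intervals and using (7),
$$\sum_rn_r^2\le4(k+1)+5m\le4(k+2m).$$
Thus $\nu_r=n_r/m$ is feasible in the definition of $\varphi(4(k+2m)/m^2)$. Since $\sum_jr_j=m\sum_rr\nu_r$, the theorem follows from (5). □

## 3. Examples and applications

### 3.1. Examples

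We now build lifts that match Theorem 1. Let $m\ge4$ be even.

(a) *The geometric mean.* We recall the tower of variables [2] for $h=m/2$ variables $z_1,\dots,z_h$. Take a complete binary tree of depth $l=\lceil\log_2h\rceil$, and label its first $h$ leaves $z_1,\dots,z_h$. Give the label $t$ to the root and to every node with no $z_j$ at or below it. Label the other nodes by new variables. Require $t>0$ and, for each inner node $y$ with some $z_j$ below it,
$$\begin{pmatrix}y'&y\\y&y''\end{pmatrix}\succ0,$$
where $y',y''$ are its children. This system is solvable exactly when $t$ and the $z_j$ are positive and $t^m<\prod_jz_j^2$.

The number of $2\times2$ blocks is $\sum_{j=1}^l\lceil h/2^j\rceil\le h-2+l$. So the system has total order less than $m+2\log_2m$, and fewer than $m/2+\log_2m\le m$ new variables.

(b) *A Pfaffian block.* Let $n$ be even. Let $A$ range over the real skew-symmetric $n\times n$ matrices with $A_{ij}=0$ for $i+j\le n$. Such a matrix has $n^2/4$ free entries, and
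$$\det A=\prod_{j\le n/2}z_j^2,\qquad\text{where } z_j=A_{j,n+1-j}.$$
If $Z\in S^n$ and the Hermitian matrix $Z+\sqrt{-1}\,A$ is positive definite, then $Z\succ0$ and $Z^{-1/2}AZ^{-1/2}$ has spectral radius less than $1$. Hence $\det A<\det Z$, which is Robertson's inequality [19].

Conversely, let $Z=TT^T$ with $T$ lower triangular and of positive diagonal. Let $J$ be the skew-symmetric antidiagonal matrix whose entries above the diagonal are $1$. For $0<\theta<1$, the matrix $A=\theta\,TJT^T$ has the required zeros and positive entries $z_j$. It satisfies $Z+\sqrt{-1}\,A\succ0$ and $\det A=\theta^n\det Z$.

(c) *Odd degrees.* If $p$ has degree $m-1$, then $p'(x,\tau)=\tau p(x)$ is hyperbolic of degree $m$. Moreover $(x,t)\in H(p)$ exactly when $((x,t),t)\in H(p')$. Similarly, $(X,t)\in H_{m-1}$ exactly when $(X\oplus t,t)\in H_m$. So lifts in degree $m$ restrict to lifts in degree $m-1$, and it suffices to treat even $m$.

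**Theorem 2.** *Let $m\ge4$ be even and $k>2m$. Then $H_m$ and $H_{m-1}$ have lifts with at most $k$ auxiliary variables, given by Hermitian linear matrix inequalities of order at most*
$$m\,\varphi\Bigl(\frac{4(k-2m)}{m^2}\Bigr)+m+2\log_2m .$$

*Proof.* Put $\sigma=4(k-2m)/m^2$, and let $\nu$ be a finitely supported minimizer for $\varphi(\sigma)$. Define
$$b_r=2\Bigl\lfloor\frac m2\sum_{j\ge r}\nu_j\Bigr\rfloor,\qquad n_r=b_r-b_{r+1}.$$
Then $b_1=m$, and the $n_r$ are even with $0\le n_r\le m\nu_r+2$. Hence $n_r^2\le m^2\nu_r^2+4n_r$, and
$$\sum_rb_r\le m\varphi(\sigma),\qquad\frac14\sum_rn_r^2\le\frac{m^2\sigma}4+m=k-m .$$

Write $X_{[b]}$ for the leading $b\times b$ block of $X$. For each $r$ with $n_r>0$, take a matrix $A^{(r)}$ of order $n_r$ as in (b), and require
$$X_{[b_r]}+\sqrt{-1}\,\bigl(0\oplus A^{(r)}\bigr)\succ0 .$$
These constraints force $X\succ0$. Given that, they are equivalent to $Z^{(r)}+\sqrt{-1}\,A^{(r)}\succ0$, where $Z^{(r)}$ is the Schur complement of $X_{[b_{r+1}]}$ in $X_{[b_r]}$.

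Apply (a) to the $m/2$ antidiagonal entries $z_j$ of these matrices. Since $\det X=\prod_r\det Z^{(r)}$, example (b) shows that the whole system is solvable exactly when $(X,t)\in H_m$. The counts above and in (a) give the stated bounds, and (c) handles $H_{m-1}$. □

**Corollary 1.** *Formula (1) holds as $m\to\infty$ and $k/m\to\infty$. In particular, under these assumptions:*

(i) *if $k=o(m^2)$, then $D(m,k)\sim m^3/(9k)$;*

(ii) *$D(m,k)\sim2m$ if and only if $\liminf k/m^2\ge1/4$.*

*Proof.* Pass to a subsequence along which $k/m^2$ converges in $[0,\infty]$, and compare Theorems 1 and 2. If the limit is zero, use (3). Otherwise use the continuity of $\varphi$, together with the fact that $\varphi(\sigma)=1$ exactly for $\sigma\ge1$. □

### 3.2. Application: arbitrary hyperbolic means

A general hyperbolic polynomial has no principal minors, but its derivatives can take their place. We cannot expect a semidefinite model here, since some hyperbolicity cones are not projections of spectrahedra [17].

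**Theorem 3.** *Let $m\ge4$ be even, and let $p$ be hyperbolic of degree $m$ or $m-1$. Then $H(p)$ has a lift with fewer than $m+\log_2m$ auxiliary variables and degree at most $m^2/4+4m$.*

*Proof.* By (c) we may assume that $p$ has degree $m$. Put $p_j=\partial_d^{m-j}p$, and scale $d$ so that the constant $p_0$ equals $1$. Each $p_j$ is positive on $C(p)$. For $1\le j\le m/2$ define
$$q_j(x,z_j)=p_{2j}(x)-z_j^2\,p_{2j-2}(x)=(1-z_j\partial_d)(1+z_j\partial_d)\,p_{2j}(x).$$
If a real univariate polynomial $f$ has only real roots, then so does $f+zf'$ for real $z$. Hence $q_j$ is hyperbolic with respect to $(d,0)$.

For $x\in C(p)$, we have $(x,z_j)\in C(q_j)$ exactly when $q_j(x,z_j)>0$. Indeed, positivity persists if we first shrink $z_j$ to zero and then move $x$ to $d$ within $C(p)$.

Now impose $x\in C(p)$, the constraints $(x,z_j)\in C(q_j)$, and the system (a). This defines a nonempty intersection of hyperbolicity cones, which is the hyperbolicity cone of the product of their polynomials. Since
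$$\prod_{j=1}^{m/2}\frac{p_{2j}(x)}{p_{2j-2}(x)}=p(x),$$
its projection is $H(p)$. There are fewer than $m/2+(m/2+\log_2m)$ auxiliary variables. The degree is at most
$$m+\frac m2\Bigl(\frac m2+1\Bigr)+m+2\log_2m\ \le\ \frac{m^2}4+4m. \qquad\square$$

Neither bound can be improved much for general $p$. By Theorem 1, the determinant needs at least $m-2$ auxiliary variables, and with $O(m)$ of them it needs degree $\Omega(m^2)$.

## 4. Relationship with Nesterov and Nemirovskii's model

The classical model of $H_m$ [2, 16] introduces a lower triangular matrix $T$, requires
$$\begin{pmatrix}X&T\\T^T&\operatorname{Diag}T\end{pmatrix}\succeq0,$$
and bounds $t$ by the geometric mean of the diagonal entries of $T$. It has total order $O(m)$ and about $m^2/2$ auxiliary variables. Theorem 1 shows that a lift of degree at most $cm$ needs at least $m^2/(9c)-2m$ auxiliary variables. So, for models of linear size, the quadratic cost observed in [14] is unavoidable, even with arbitrary hyperbolicity cones.

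The constant can be improved. For even $m$, a single Pfaffian block is a real matrix inequality of the same order $2m$, and it uses only $m^2/4$ new variables.

In Section 4 of [14], the non-real roots of $x^3-1$ show that the barrier constructed there is not a restriction of one of Güler's barriers. The same obstruction appears in Lemma 3, and Step 3 shows that it survives the addition of variables. Our bound concerns the degree of a lift, and does not apply to other barriers: Coey, Kapelevich and Vielma [7] give a barrier with parameter $m+1$ for the cone $\{(X,t):X\succeq0,\ t\le(\det X)^{1/m}\}$.

Three questions remain open here. We have not found the asymptotic constant when $k=O(m)$. For real symmetric matrix inequalities, Theorems 1 and 2 determine the least order only up to an asymptotic factor of two. Finally, we do not know whether every hyperbolic mean has a lift of degree $O(m)$.

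## References

1. Atiyah, M.F., Bott, R., Gårding, L. (1970): Lacunas for hyperbolic differential operators with constant coefficients I. Acta Math. **124**, 109–189
2. Ben-Tal, A., Nemirovski, A. (2001): Lectures on Modern Convex Optimization. SIAM, Philadelphia
3. Benzécri, J.-P. (1960): Sur les variétés localement affines et localement projectives. Bull. Soc. Math. France **88**, 229–332
4. Blanco, V., Martínez-Antón, M. (2023): On minimal extended representations of generalized power cones. arXiv:2311.10470
5. Brändén, P. (2007): Polynomials with the half-plane property and matroid theory. Adv. Math. **216**, 302–320
6. Choe, Y.-B., Oxley, J.G., Sokal, A.D., Wagner, D.G. (2004): Homogeneous multivariate polynomials with the half-plane property. Adv. Appl. Math. **32**, 88–187
7. Coey, C., Kapelevich, L., Vielma, J.P. (2021): Conic optimization with spectral functions on Euclidean Jordan algebras. arXiv:2103.04104
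8. van den Dries, L. (1998): Tame Topology and O-minimal Structures. Cambridge University Press
9. Fawzi, H., Gouveia, J., Parrilo, P.A., Saunderson, J., Thomas, R.R. (2020): Lifting for simplicity: concise descriptions of convex sets. arXiv:2002.09788
10. Fawzi, H., Saunderson, J., Parrilo, P.A. (2013): Equivariant semidefinite lifts and sum-of-squares hierarchies. arXiv:1312.6662
11. Gårding, L. (1959): An inequality for hyperbolic polynomials. J. Math. Mech. **8**, 957–965
12. Güler, O. (1997): Hyperbolic polynomials and interior point methods for convex programming. Math. Oper. Res. **22**, 350–377
13. Harvey, F.R., Lawson, H.B. (2013): Gårding's theory of hyperbolic polynomials. Comm. Pure Appl. Math. **66**, 1102–1128
14. Lewis, A.S., Sendov, H.S. (2001): Self-concordant barriers for hyperbolic means. Math. Program. **91**, 1–10
15. Lourenço, B.F., Roshchina, V., Saunderson, J. (2024): Hyperbolicity cones are amenable. Math. Program. **204**, 753–764
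16. Nesterov, Y.E., Nemirovskii, A.S. (1994): Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia
17. OpenAI (2026): Hyperbolicity cones without semidefinite lifts. Preprint, github.com/openai/math
18. Reznick, B. (1989): Forms derived from the arithmetic-geometric inequality. Math. Ann. **283**, 431–464
19. Robertson, H.P. (1934): An indeterminacy relation for several observables and its classical interpretation. Phys. Rev. **46**, 794–801
20. Wang, J. (2022): Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation. arXiv:2206.05924
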